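\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\xbf}{\mathbf{x}}
\newcommand{\zbf}{\mathbf{z}}
\newcommand{\ubf}{\mathbf{u}}
\newcommand{\vbf}{\mathbf{v}}
\newcommand{\Xbf}{\mathbf{X}}
\newcommand{\Ybf}{\mathbf{Y}}
\newcommand{\Zbf}{\mathbf{Z}}
\newcommand{\Ubf}{\mathbf{U}}
\newcommand{\Vbf}{\mathbf{V}}
\newcommand{\Wbf}{\mathbf{W}}
\newcommand{\etol}{\epsilon_{\mathrm{tol}}}
\newcommand{\Ltol}{L_{\mathrm{tol}}}

\begin{document}

\title{A Short Proof of Convergence and Iteration Complexity for the
Learned Proximal Alternating Minimization Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
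\maketitle

\begin{abstract}
This work gives a short proof of the theorem of Chen, Liu and Zhang on the
learned proximal alternating minimization algorithm, LPAM, for two-block
nonconvex and nonsmooth optimization. We bound the gradient by the length of
the accepted step, and then telescope once over the entire run. This yields a
single inequality for the numbers of iterations spent at all smoothing levels.
Subsequential convergence to Clarke stationary points, the bound for each
level and the total complexity $O(L^2\etol^{-2})$ follow under the original
assumptions. The explicit constants printed in the original theorem can fail
at early levels, as we show by an example. We give constants that are valid at
every level. We also recover the printed bounds for all sufficiently late
levels and small tolerances, with $o$ in place of $O$.
\end{abstract}

\section{Introduction}

A learned optimization algorithm takes steps whose parameters have been
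trained on data. Training alone does not make such steps converge. A guarantee
can be obtained by testing each learned step and replacing it with a classical
one whenever the test fails. If the objective is nonsmooth, both steps are
applied to a smooth approximation, which is refined as the iteration proceeds.

Chen, Liu and Zhang \cite{CLZ} developed such a method, LPAM, for the problem
\begin{equation}\label{M}
 \min_{(\xbf_1,\xbf_2)\in\mathbb R^n\times\mathbb R^m}\
 \Phi(\xbf_1,\xbf_2):=H_1(\xbf_1)+H_2(\xbf_2)+H(\xbf_1,\xbf_2),
\end{equation}
in which no term needs to be convex or differentiable. Their main result
\cite[Theorem 1]{CLZ} has three parts. The iterates at which the smoothing
parameter is reduced have accumulation points, and all of these are Clarke
stationary. The number of iterations between two reductions has an explicit
bound. Finally, a tolerance $\etol$ is reached in $O(L^2\etol^{-2})$
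iterations, where $L$ bounds the Lipschitz constants of the smoothed gradients
used on the way. In this work we derive all three parts from one lemma about a
single iteration and one summation.

\section{Related work}

\subsection{Related work on block descent and smoothing}

Bounding a gradient by the displacement of the iterate, and combining this
with sufficient decrease, is a standard device. It is central to the work of
Attouch, Bolte and Svaiter \cite{ABS} and of Bolte, Sabach and Teboulle
\cite{BST}, and Beck and Tetruashvili \cite{BT} use it for cyclic block
gradient steps. Our Lemma~\ref{lem} applies it to the line search of LPAM.

Reducing the smoothing parameter when the gradient is small, and passing to
the limit by gradient consistency, come from the smoothing gradient method;
see X.~Chen \cite{Chen}. Bian and Chen \cite{BC} obtain worst-case iteration
counts for a method with adaptive smoothing. B\"ohm and Wright
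\cite[proof of Theorem 4.1]{BW} telescope a descent inequality across changing
smoothing parameters that follow a prescribed schedule. We use the same kind
of sum with the adaptive schedule of LPAM.

\subsection{Related work on safeguarded learned algorithms}

LPAM extends the single-block algorithm of \cite{LDA}. The analysis in
\cite{CLZ} first treats an auxiliary run with a frozen smoothing parameter,
and then applies the result to each level separately. Its longest part is the
estimate for the safeguard step, \cite[(25)--(33)]{CLZ}. There the second
block gradient is bounded from below by a difference of norms. Squaring that
difference requires a tuned parameter and two cases, each with two subcases.

The shortest related two-block proof that we know is that of Ding, Zhang,
Wang, Ye and Chen \cite[Lemma 3 and Theorem 1]{LAMA}. It establishes the
stationarity statement for a particular reconstruction model. It retains the
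auxiliary run, and it replaces the cases by a weighted quadratic inequality
with a sufficiently small weight, leaving the resulting constant unspecified.
The monotone energy that we use below is the one in \cite{CLZ,LAMA}, and our
argument for boundedness of the iterates is the one in \cite{LAMA}. More
recently, Chen, Ding and Ye \cite{CDY} obtained complexity $O(\etol^{-3})$ for
a single-block algorithm with a different line-search test. Their analysis
also starts from a frozen smoothing parameter.

\section{Contributions and Organization}

The tools just described are known. Our contribution is to arrange them so
that most of the earlier argument is not needed. There are two changes.
(i) We keep the decrease in terms of the displacement, and bound the full
gradient from above by that displacement. One triangle inequality then
replaces the weighted inequality, the choice of its parameter and the
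accompanying cases. (ii) We sum over the actual run. Each failed reduction
test forces a definite loss of energy in the next iteration, and all levels
draw on the same finite amount of energy. This removes the auxiliary run and
the estimates restarted at each level. It also gives a stronger conclusion,
since the quantities previously bounded one at a time now have a bounded sum.

The explicit inequalities in \cite[Theorem 1]{CLZ} are false as printed for
some admissible data. Theorem~\ref{thm} therefore has corrected constants,
with the same assumptions and the same orders. Corollary~\ref{cor} proves the
printed inequalities themselves for late levels and small tolerances, and
Example~\ref{ex} shows that these restrictions cannot be dropped. All
references to statements in \cite{CLZ} are to its arXiv version of November
2024.

Section~\ref{sec:alg} recalls the assumptions and the algorithm.
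Section~\ref{sec:conv} contains the proof, followed by the comparison with the
printed constants. We use the following notation.
\begin{enumerate}
\item Points of $\chi:=\mathbb R^n\times\mathbb R^m$ are written
$\Xbf=(\xbf_1,\xbf_2)$, $\Ubf=(\ubf_1,\ubf_2)$, and so on. All norms are
Euclidean.
\item $\nabla f=(\nabla_1f,\nabla_2f)$ is the gradient of $f$ on $\chi$, split
into its two blocks.
\end{enumerate}

\section{Learned Proximal Alternating Minimization (LPAM) Algorithm}
\label{sec:alg}

The standing assumptions are those of \cite{CLZ}:
\begin{itemize}
\item[(A1)] $H_1$, $H_2$ and $H$ are real-valued and locally Lipschitz.
\item[(A2)] $\Phi$ is coercive and $\min\Phi>-\infty$.
\end{itemize}
The first stage of LPAM replaces $\Phi$ by
$\Phi_\epsilon(\Xbf)=H_{1,\epsilon}(\xbf_1)+H_{2,\epsilon}(\xbf_2)
+H_\epsilon(\Xbf)$, $\epsilon>0$, subject to four conditions.
\begin{itemize}
\item[(C1)] The three terms have Lipschitz gradients. The sum $L_\epsilon$ of
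their Lipschitz constants is thus a Lipschitz constant of
$\nabla\Phi_\epsilon$.
\item[(C2)] As $\epsilon\to0^+$ and $\Zbf\to\Xbf$, each term of
$\Phi_\epsilon(\Zbf)$ tends to the corresponding term of $\Phi(\Xbf)$.
\item[(C3)] For some continuous $\mathfrak m:[0,\infty)\to[0,\infty)$ with
$\mathfrak m(0)=0$, the function
$\epsilon\mapsto\Phi_\epsilon(\Xbf)+\mathfrak m(\epsilon)$ is nondecreasing
for every $\Xbf$.
\item[(C4)] If $\epsilon_j\to0^+$, $\Zbf^j\to\Xbf$ and
$\nabla\Phi_{\epsilon_j}(\Zbf^j)\to\Wbf$, then $\Wbf\in\partial^c\Phi(\Xbf)$
(see Definition~\ref{def}).
\end{itemize}

The second stage moves from the current point $\Xbf=\Xbf^k$, with
$\epsilon=\epsilon_k$. Learned step sizes $\alpha_k,\tau_k,\beta_k,\gamma_k$
produce the candidate $\Ubf$ given by
\begin{equation}\label{u}
\begin{aligned}
 \zbf_1&=\xbf_1-\alpha_k\nabla H_{1,\epsilon}(\xbf_1),&\qquad
 \ubf_1&=\zbf_1-\tau_k\nabla_1H_\epsilon(\zbf_1,\xbf_2),\\
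 \zbf_2&=\xbf_2-\beta_k\nabla H_{2,\epsilon}(\xbf_2),&
 \ubf_2&=\zbf_2-\gamma_k\nabla_2H_\epsilon(\ubf_1,\zbf_2).
\end{aligned}
\end{equation}
It is accepted if
\begin{equation}\label{utest}
 \Phi_\epsilon(\Xbf)-\Phi_\epsilon(\Ubf)\ge a\|\Ubf-\Xbf\|^2
 \quad\text{and}\quad
 a\|\nabla\Phi_\epsilon(\Xbf)\|\le\|\ubf_1-\xbf_1\|+\|\ubf_2-\xbf_2\|.
\end{equation}
Otherwise the algorithm uses the safeguard
\begin{equation}\label{v}
 \vbf_1=\xbf_1-s\nabla_1\Phi_\epsilon(\xbf_1,\xbf_2),\qquad
 \vbf_2=\xbf_2-t\nabla_2\Phi_\epsilon(\vbf_1,\xbf_2),
\end{equation}
where $(s,t)$ is the first of the pairs $\rho^j(\bar\alpha,\bar\beta)$,
$j=0,1,\dots$, for which
\begin{equation}\label{vtest}
 \Phi_\epsilon(\Xbf)-\Phi_\epsilon(\Vbf)\ge\delta\|\Vbf-\Xbf\|^2.
\end{equation}
The third stage decides whether to reduce $\epsilon$. We omit the optional cap
on the number of iterations.

\begin{algorithm}[H]
\caption{LPAM \cite{CLZ}}\label{alg}
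\begin{algorithmic}[1]
\STATE \textbf{Input:} $\Xbf^0\in\chi$;
$\rho,\gamma,\delta,\bar\alpha,\bar\beta\in(0,1)$; $a,\sigma,\epsilon_0>0$;
$\etol\ge0$.
\FOR{$k=0,1,2,\dots$}
\STATE Compute $\Ubf$ by \eqref{u}. If \eqref{utest} holds, put
$\Xbf^{k+1}=\Ubf$.
\STATE Otherwise find $\Vbf$ by \eqref{v}--\eqref{vtest} and put
$\Xbf^{k+1}=\Vbf$.
\STATE \emph{Reduction test:} if
$\|\nabla\Phi_{\epsilon_k}(\Xbf^{k+1})\|<\sigma\gamma\epsilon_k$, put
$\epsilon_{k+1}=\gamma\epsilon_k$; otherwise put $\epsilon_{k+1}=\epsilon_k$.
\STATE If $\sigma\epsilon_k<\etol$, stop and return $\Xbf^{k+1}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}\label{sec:conv}

\begin{definition}\label{def}
The Clarke subdifferential $\partial^c\Phi(\Xbf)$ is the set of $\Wbf\in\chi$
such that
\[
 \langle\Wbf,\Ybf\rangle\le\limsup_{\Zbf\to\Xbf,\ h\downarrow0}
 \frac{\Phi(\Zbf+h\Ybf)-\Phi(\Zbf)}{h}\qquad\text{for all }\Ybf\in\chi.
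\]
The point $\Xbf$ is Clarke stationary if $0\in\partial^c\Phi(\Xbf)$.
\end{definition}

We begin with a single iteration. Put
\[
 \kappa=\frac{\max\{\bar\alpha,\bar\beta\}}{\min\{\bar\alpha,\bar\beta\}},
 \qquad
 \Lambda_\epsilon=\max\Big\{L_\epsilon,\ 2\delta,\
 \frac{\rho}{\max\{\bar\alpha,\bar\beta\}}\Big\},
 \qquad
 B(\epsilon)=\frac{2}{a^3}+\frac{4\kappa^2\Lambda_\epsilon^2}{\delta\rho^2}.
\]
Once $L_\epsilon$ exceeds the two fixed numbers in the maximum, $B(\epsilon)$
is exactly the coefficient in \cite[Lemma 1(3)]{CLZ}.

\begin{lemma}\label{lem}
Under {\rm(C1)}, every line search in Algorithm~\ref{alg} ends, and
\[
 \|\nabla\Phi_{\epsilon_k}(\Xbf^k)\|^2\le
 B(\epsilon_k)\big(\Phi_{\epsilon_k}(\Xbf^k)-\Phi_{\epsilon_k}(\Xbf^{k+1})\big)
 \qquad\text{for every }k.
\]
\end{lemma}

\noindent\textbf{Proof of Lemma~\ref{lem}:}
Write $f=\Phi_{\epsilon_k}$, $\Lambda=\Lambda_{\epsilon_k}$ and
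$\Xbf=\Xbf^k$. If $\Ubf$ is accepted, then \eqref{utest} gives
$\|\nabla f(\Xbf)\|^2\le2a^{-2}\|\Ubf-\Xbf\|^2\le2a^{-3}(f(\Xbf)-f(\Ubf))$.

For the safeguard, recall that a function with $\Lambda$-Lipschitz gradient
satisfies $f(\Zbf)\le f(\Ybf)+\langle\nabla f(\Ybf),\Zbf-\Ybf\rangle
+\frac\Lambda2\|\Zbf-\Ybf\|^2$. Applied to the two moves in \eqref{v}, this
gives
\[
 f(\Xbf)-f(\Vbf)\ge
 \Big(\frac1{\max\{s,t\}}-\frac\Lambda2\Big)\|\Vbf-\Xbf\|^2.
\]
As $\Lambda\ge2\delta$, every pair with $\max\{s,t\}\le1/\Lambda$ passes
\eqref{vtest}, so the search ends. The accepted pair has
$\max\{s,t\}\ge\rho/\Lambda$, because it is either $(\bar\alpha,\bar\beta)$ or
$\rho$ times a rejected pair. Hence $1/s$ and $1/t$ are at most
$\kappa\Lambda/\rho$. Now \eqref{v} says that
\[
 \nabla f(\Xbf)=\Big(\frac{\xbf_1-\vbf_1}{s},\ \frac{\xbf_2-\vbf_2}{t}\Big)
 +\Big(0,\ \nabla_2f(\xbf_1,\xbf_2)-\nabla_2f(\vbf_1,\xbf_2)\Big).
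\]
Thus $\|\nabla f(\Xbf)\|\le(\kappa\Lambda/\rho+\Lambda)\|\Vbf-\Xbf\|
\le(2\kappa\Lambda/\rho)\|\Vbf-\Xbf\|$. Squaring and using \eqref{vtest}
completes the proof. \hfill$\Box$

\medskip
Consider the run with $\etol=0$. Let $k_l$ be the iteration at which the
reduction test succeeds for the $l$-th time, and let $k_0=-1$. The $l$-th
\emph{segment} consists of the iterations $k_l<k\le k_{l+1}$, which are those
with $\epsilon_k=\epsilon_0\gamma^l$. Its length, its threshold in the
reduction test and its constant are
\[
 n_l=k_{l+1}-k_l,\qquad \eta_l=\sigma\epsilon_0\gamma^{l+1},\qquad
 B_l=B(\epsilon_0\gamma^l).
\]
A positive tolerance only truncates this run. If $\etol>\sigma\epsilon_0$, it
stops after one iteration. For $0<\etol\le\sigma\epsilon_0$, let
\[
 l_0=1+\Big\lfloor
 \frac{\log(\sigma\epsilon_0/\etol)}{\log(1/\gamma)}\Big\rfloor,
\]
which is the least $l$ with $\sigma\epsilon_0\gamma^l<\etol$. Let $\Ltol$ be
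any upper bound for $L_{\epsilon_0\gamma^l}$, $0\le l<l_0$. This is the
meaning of $L_{\etol}$ in the proof of \cite[Theorem 1]{CLZ}.

\begin{theorem}\label{thm}
Assume {\rm(A1)--(A2)} and {\rm(C1)--(C4)}. Let $\Xbf^0$ be arbitrary, and put
$\Delta=\Phi_{\epsilon_0}(\Xbf^0)+\mathfrak m(\epsilon_0)-\min\Phi$.
\begin{enumerate}
\item For $\etol=0$, every segment is finite, and
\begin{equation}\label{budget}
 \sum_{l=0}^\infty(n_l-1)\frac{\eta_l^2}{B_l}\le\Delta.
\end{equation}
In particular, for every $l\ge0$,
\begin{equation}\label{segment}
 k_{l+1}-k_l\le1+\Big(\frac2{a^3}
 +\frac{4\kappa^2}{\delta\rho^2}\Lambda_{\epsilon_0\gamma^l}^2\Big)
 \frac{\Delta}{\sigma^2\epsilon_0^2\gamma^{2l+2}}.
\end{equation}
\item For $\etol=0$, the sequence $\{\Xbf^k\}$ is bounded. The subsequence
$\tilde\Xbf^l=\Xbf^{k_l+1}$, $l\ge1$, has accumulation points, and all of them
are Clarke stationary for $\Phi$.
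\item For $0<\etol\le\sigma\epsilon_0$, the algorithm stops after $N$
iterations, where
\begin{equation}\label{total}
 N\le1+l_0+\frac{\Delta}{\gamma^2\etol^2}\max_{l<l_0}B_l
 =O(\Ltol^2\etol^{-2}).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}
If $L_\epsilon=O(1/\epsilon)$, then \eqref{total} is $O(\etol^{-4})$. The
formula \eqref{u} is never used, so the theorem holds for any rule that
proposes $\Ubf$. This includes the alternative order of updates in \cite{CLZ}.
\end{remark}

\noindent\textbf{Proof of Theorem~\ref{thm}:}
Let $E_k=\Phi_{\epsilon_k}(\Xbf^k)+\mathfrak m(\epsilon_k)$. By (C2) and (C3),
$\Phi_\epsilon+\mathfrak m(\epsilon)$ decreases pointwise to $\Phi$ as
$\epsilon\downarrow0$. Together with Lemma~\ref{lem}, this gives
\begin{equation}\label{energy}
 E_k\ge\Phi(\Xbf^k),\qquad
 E_k-E_{k+1}\ge\Phi_{\epsilon_k}(\Xbf^k)-\Phi_{\epsilon_k}(\Xbf^{k+1})
 \ge\frac{\|\nabla\Phi_{\epsilon_k}(\Xbf^k)\|^2}{B(\epsilon_k)}.
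\end{equation}
So the decrements $E_k-E_{k+1}$ are nonnegative, and their sum is at most
$E_0-\min\Phi=\Delta$.

Suppose that $k$ belongs to the $l$-th segment and is not its first iteration.
Then the reduction test failed at iteration $k-1$, which means that
$\|\nabla\Phi_{\epsilon_k}(\Xbf^k)\|\ge\eta_l$. By \eqref{energy},
$E_k-E_{k+1}\ge\eta_l^2/B_l$. Therefore every segment ends, and adding these
decrements over all segments gives \eqref{budget}. This proves the first
statement.

By \eqref{energy}, $\Phi(\Xbf^k)\le E_0$ for all $k$. By (A2) the iterates are
bounded, so $\{\tilde\Xbf^l\}$ has accumulation points. We have
$\epsilon_{k_l}\to0$ and
$\|\nabla\Phi_{\epsilon_{k_l}}(\tilde\Xbf^l)\|<\sigma\gamma\epsilon_{k_l}\to0$.
Applying (C4) along any convergent subsequence proves the second statement.

With a positive tolerance, the last iteration is the first one of segment
$l_0$, so $N=1+l_0+\sum_{l<l_0}(n_l-1)$. Since $\eta_l\ge\gamma\etol$ for
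$l<l_0$, \eqref{budget} gives the inequality in \eqref{total}. The order
follows from $l_0=O(\log(1/\etol))$, $\max_{l<l_0}B_l=O(1+\Ltol^2)$ and
$\Ltol\ge L_{\epsilon_0}$. Here $L_{\epsilon_0}>0$, because
$\Phi_{\epsilon_0}\ge\Phi-\mathfrak m(\epsilon_0)$ is coercive and so is not
affine. \hfill$\Box$

\subsection{The printed constants}

The proof is complete, and it remains to compare the constants. Let $\Phi_*$
be a common lower bound of the functions $\Phi_\epsilon$, as in \cite{CLZ}. In
our notation, the explicit inequalities of \cite[Theorem 1]{CLZ} read
\begin{equation}\label{printed}
 n_l\le P_l:=\Big(\frac2{a^3}
 +\frac{4L_{\epsilon_0\gamma^l}^2}{\delta\kappa^2}\Big)
 \frac{\Phi(\Xbf^0)-\Phi_*+1}{\eta_l^2},
 \qquad N\le\sum_{l=1}^{l_0-1}P_l.
\end{equation}
Since the series \eqref{budget} converges, the values of the constants
eventually make no difference.

\begin{corollary}\label{cor}
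For each fixed run under the assumptions of Theorem~\ref{thm}, $n_l=o(P_l)$ as
$l\to\infty$, and
\[
 N=o\Big(\sum_{l=1}^{l_0-1}P_l\Big),\qquad
 \sum_{l=1}^{l_0-1}P_l=O(\Ltol^2\etol^{-2})\qquad\text{as }\etol\to0.
\]
In particular, \eqref{printed} holds for all sufficiently large $l$ and all
sufficiently small $\etol$.
\end{corollary}

\noindent\textbf{Proof of Corollary~\ref{cor}:}
By (C2), $\Phi_*\le\Phi(\Xbf^0)$. Hence $P_l\to\infty$ and
$B_l/\eta_l^2=O(P_l)$. The terms of \eqref{budget} tend to zero, so
$n_l=1+o(B_l/\eta_l^2)=o(P_l)$. As $\sum P_l$ diverges, summing over $l<l_0$
gives the estimate for $N$. The last estimate follows from
$\sum_{l<l_0}\eta_l^{-2}\le(1-\gamma^2)^{-1}(\gamma\etol)^{-2}$.
\hfill$\Box$

\begin{example}\label{ex}
The first inequality in \eqref{printed} can fail at any prescribed $l$, and
the second at any prescribed small tolerance. Take $n=m=1$,
$H_i=H_{i,\epsilon}=0$ for $i=1,2$, a number $R>0$, and
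\[
 H(\Xbf)=\sqrt{1+\|\Xbf\|^2},\qquad
 H_\epsilon(\Xbf)=H\big(\Xbf-(R\epsilon,0)\big).
\]
Both $H$ and $\nabla H$ are $1$-Lipschitz. All assumptions hold, with
$L_\epsilon=1$, $\mathfrak m(\epsilon)=R\epsilon$ and $\Phi_*=1$. Let
$\Xbf^0=0$, $a=\sigma=\epsilon_0=1$ and $\rho=\gamma=\delta=\frac12$, and let
all learned step sizes equal $\frac12$.

The second coordinate stays zero, and
$\Ubf-\Xbf=-\frac12\nabla\Phi_\epsilon(\Xbf)$. Thus $\Ubf$ fails \eqref{utest}
unless $\Ubf=\Xbf$, and every iteration moves by at most $\bar\alpha$. Since
$\eta_l\le\frac12$, the $l$-th segment ends within distance $1$ of
$(2^{-l}R,0)$. Consequently
\[
 n_l\ge\frac{2^{-l}R-2}{\bar\alpha},\qquad\text{whereas}\qquad
 P_l\le10\cdot4^{l+1}.
\]
As $N\ge n_0$, both inequalities in \eqref{printed} fail for large $R$.

The same functions show that none of the five differences between
\eqref{segment} and \eqref{printed} can simply be undone.
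\begin{enumerate}
\item Letting $R\to\infty$ shows that $\Delta$ cannot be replaced by
$\Phi(\Xbf^0)-\Phi_*+1$.
\item Fixing $R>2^{l+1}$ and $\bar\beta=\frac12$, and letting
$\bar\alpha\to0$, shows that $\kappa^2$ cannot be replaced by $\kappa^{-2}$.
\item Fixing $R>2^{l+1}$ and letting $\bar\alpha=\bar\beta\to0$ shows that
$\Lambda_\epsilon$ cannot be replaced by $L_\epsilon$.
\item Letting $\sigma\to\infty$ shows that the added $1$ is needed, because
$n_l\ge1$.
\item Finally, take $R=\sigma=\frac12$ and $\bar\alpha=\bar\beta=\delta=0.9$.
In segment $0$, the first coordinates of the iterates and trial points lie in
$[0,\frac12)$, where the second derivative of $\Phi_{\epsilon_0}(\cdot,0)$
exceeds $0.7$. Since $1/0.9-0.35<0.9$, the first trial always fails
\eqref{vtest}, so each move is at most $\rho$. The norm of the gradient must
fall from $1/\sqrt5$ to below $\frac14$, so $n_0\to\infty$ as $\rho\to0$.
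Hence the bound must depend on $\rho$.
\end{enumerate}
The factor $\kappa^2/\rho^2$ does appear in \cite[Lemma 1(3)]{CLZ}, so the
second and fifth differences seem to be slips in carrying that constant into
the theorem.
\end{example}

\end{document}
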